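\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Privacy without Added Noise for Generative Adversarial Networks based on Randomized Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical Bayes-like GAN (EBGAN) of Kim, Song and Liang keeps the discriminator deterministic and draws the generators from a posterior distribution. We ask what these draws reveal about one training record. For a discriminator whose logit is linear in its strongly penalized parameters, we show that a number of generators proportional to the sample size $N$ can be published under differential privacy. No noise is added, and nothing is assumed about the generator network. An ordinary Gibbs posterior at the same temperature may tolerate only a bounded number of draws. We bound the R\'enyi privacy loss with a matching example, and prove that no randomized decision rule of the same accuracy leaks less per draw in the worst case, up to a universal constant. The phenomenon requires a zero-sum game: with the non-saturating loss, a single draw can disclose a record. The same argument solves smooth convex-concave games on simplices privately at the rate $(\eps N)^{-1/2}$, up to logarithms, improving the previous rate $(\eps N)^{-1/3}$.
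\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) \citep{gan} is often trained so that fake samples can be shared in place of sensitive real ones. The accepted guarantee for such a release is differential privacy \citep{dmns}. It is usually obtained by clipping the gradients of the discriminator and adding noise to them \citep{xie}.

To address mode collapse, \citet{ksl} recast the GAN as a randomized decision problem. At the equilibrium of their method, the EBGAN, the discriminator is a deterministic function of the data, and the generators are independent draws from a posterior distribution given the discriminator. Since the output is already random, it is natural to ask: {\it how many of these generators can be published before an individual record is exposed?}

The usual sensitivity calculation is discouraging. One record moves the discriminator by order $1/N$, and the posterior multiplies this change by $N$, so each draw appears to cost a constant amount of privacy. We show that this overstates the cost by a factor of order $N$. The calculation ignores feedback. If a change of the discriminator moved much posterior mass, the generators would remove the discrepancy that caused the change. At equilibrium, the discriminator can therefore move by order $1/N$ only in directions along which little posterior mass moves.

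{\bf Our contribution.} We work with an arbitrary generator network, an arbitrary data-independent prior, and a discriminator whose logit is linear in its parameters and which carries a strongly convex penalty of weight $\lambda$. Let $\beta$ be the inverse temperature of the posterior. (i) We show that one draw has privacy loss at most $\beta/(\lambda N^2)$ in symmetrized Kullback-Leibler divergence, and we control all R\'enyi divergences. With $\beta=N$ and $\lambda=12\log(1/\delta)/\eps$, the release of $\eps N$ generators is $(\eps,\delta)$-differentially private. (ii) We show that their mixture is accurate to order $(\eps N)^{-1/2}$, and that the trade-off between accuracy and loss per draw is minimax optimal among all randomized decision rules. (iii) We show that the guarantee fails for the non-saturating loss, and for every other increasing analytic generator loss that is not an affine function of the minimax loss. (iv) We extend the argument to general convex-concave games, where it gives a faster private rate than any previous method known to us, with or without added noise.

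{\bf Related Works.} The closest works fall into three groups. The first concerns the privacy of posterior sampling \citep{mt,wfs,zhouliu}. For bounded non-convex losses, the cost of one draw is of order $\beta^2/N^2$. \citet{gll} obtained the order $\beta/(\lambda N^2)$ when the regularized loss is strongly convex in the {\it sampled} parameter. We obtain that order with no convexity in the sampled parameter, since the convexity is supplied by its opponent.

The second group concerns the privacy of synthetic samples. \citet{lsf} bounded a symmetrized Kullback-Leibler divergence for ordinary GANs whose log-density ratios lie in the span of the discriminators. They deduced privacy of $k$ fake samples with $\delta$ of order $k/N$, and noted that this is no better than publishing $k$ records. Our $\delta$ can be smaller than any power of $N$. Noiseless sampling from a smoothed histogram appears in \citet{wz}. \citet{bsv} gave a noiseless method on the Boolean cube that releases $k\ll\sqrt N$ points and is accurate for data from a bounded density. Their guarantee has $\delta=0$; by allowing $\delta>0$ we reach $k$ of order $N$ on any sample space. \citet{pierquin} studied how synthetic release amplifies the privacy of a generator that is already private.

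The third group solves games privately by sampling from the iterates of multiplicative weights \citep{hru,dualquery,ggp}. For smooth convex-concave games on simplices, \citet{ggp} obtained the rate $(\eps N)^{-1/3}$, and reached the exponent $1/2$ only under second-order smoothness. Their obstacle is the bias that sampling introduces into the gradients. We sample only from the equilibrium, so no such bias arises. For the special case of linear queries, noise-adding mechanisms \citep{hr,ntz} already have the exponent $1/2$ with smaller logarithmic factors, and we do not improve on them.

Section 2 studies the privacy and accuracy of the equilibrium. Section 3 transfers the guarantee to the training algorithm, Section 4 treats convex-concave games, and Section 5 discusses limitations. All proofs are in the supplement.

\section{Privacy of the Mixed Strategy Equilibrium}

\subsection{The Penalized Game}

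Let $\mD=(x_1,\ldots,x_N)$ be a data set in a measurable space $\mX$, with empirical distribution $P_\mD$. A generator with parameter $\theta$ has output distribution $p_\theta$, which we only require to be measurable in $\theta$. The prior $q$ is a probability measure that does not depend on $\mD$. For a distribution $\pi$ of generators, write $p_\pi=\int p_\theta\,\pi(d\theta)$. The discriminator is $D_w=\sigma(f_w)$, where $\sigma(y)=1/(1+e^{-y})$.

\begin{assumption}\label{a1}
The parameter $w$ ranges over a separable Banach space. The logit $f_w(x)$ is measurable in $x$, linear in $w$, and satisfies $|f_w(x)|\le\|w\|$. The penalty $l$ is continuous and $1$-strongly convex for $\|\cdot\|$, and $\frac12\|w\|^2\le l(w)\le\frac\kappa2\|w\|^2$ for some $\kappa\ge1$.
\end{assumption}

The main example is the {\it kernel discriminator}: $f_w(x)=\langle w,\varphi(x)\rangle$ in a Hilbert space of any dimension, with $\|\varphi(x)\|\le1$, $l(w)=\frac12\|w\|^2$ and $\kappa=1$. Another is $f_w=\sum_{j=1}^Mw_j\psi_j$ for any $M\ge3$ networks $\psi_j:\mX\to[-1,1]$, with the $\ell_1$ norm. There one can take $l(w)=\frac\kappa2\|w\|_p^2$ with $p=1+1/\log M$ and $\kappa=e^2\log M$, because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ \citep{bcl} and $\|w\|_p\le\|w\|_1\le e\|w\|_p$.

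Following \citet{ksl}, the objective of the discriminator and the posterior of the generator are
\begin{align}
\mJ_\mD(w;\theta)&=\int\log D_w\,dP_\mD+\int\log(1-D_w)\,dp_\theta-\lambda l(w),\label{obj}\\
\pi_w(d\theta)&\propto\exp\Big\{\beta\int\phi_3(D_w)\,dp_\theta\Big\}\,q(d\theta),\label{post}
\end{align}
where $\lambda,\beta>0$. Their default is $\beta=N$, and they also allow tempering. Except in Section \ref{nonsat}, we use the minimax loss $\phi_3(D)=-\log(1-D)$. We call $(w,\pi)$ an {\it equilibrium} if $\pi=\pi_w$ and $w$ maximizes $\int\mJ_\mD(\cdot\,;\theta)\pi(d\theta)$. As (\ref{obj}) is concave in $w$, this is the mean field equation that their algorithm solves.

\begin{lemma}\label{exist}
Under Assumption \ref{a1}, each data set has exactly one equilibrium $(w_\mD,\pi_\mD)$. It is the saddle point of
$L_\mD(w,\pi)=\int\mJ_\mD(w;\theta)\pi(d\theta)+\beta^{-1}\KL(\pi\|q)$.
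\end{lemma}

The {\it release} consists of $k$ independent draws from $\pi_\mD$, including all of their weights. Any number of fake samples can then be produced at no further cost. The discriminator is not released.

\subsection{Privacy Loss of the Generators}

Two data sets are {\it neighbors} if they differ in one record. Write $Q\approx_{\eps,\delta}Q'$ if $Q(A)\le e^\eps Q'(A)+\delta$ and $Q'(A)\le e^\eps Q(A)+\delta$ for all events $A$. A release is $(\eps,\delta)$-{\it private} if its laws under any two neighbors are so related. Unless stated otherwise, $0<\eps\le1$ and $\Lambda:=\log(1/\delta)\ge1$. For $a>1$, define
\[
\K(\pi,\pi')=\KL(\pi\|\pi')+\KL(\pi'\|\pi),\qquad
\Ren_a(\pi'\|\pi)=\frac1{a-1}\log\int\Big(\frac{d\pi'}{d\pi}\Big)^ad\pi,
\]
and
\[
\varrho_a(u)=\frac{e^{au}-ae^u+a-1}{(a-1)\,u\,(e^u-1)},\qquad \varrho_a(0)=\frac a2 .
\]
The next lemma says that a bound on the likelihood ratio is paid for only once, and that only $\K$ accumulates over the draws. It is a comparison of $f$-divergences of the kind studied by \citet{sv}.

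\begin{lemma}\label{compose}
If $|\log(d\pi'/d\pi)|\le u$, then $\Ren_a(\pi'^{\otimes k}\|\pi^{\otimes k})\le k\varrho_a(u)\K(\pi,\pi')$, and $\varrho_a(u)\le ae^{au}/2$. If moreover $u\le\eps/(3\Lambda)$ and $k\K(\pi,\pi')\le\eps^2/(9\Lambda)$, then $\pi^{\otimes k}\approx_{\eps,\delta}\pi'^{\otimes k}$.
\end{lemma}

\begin{theorem}\label{main}
Suppose Assumption \ref{a1} holds, and set
\[
\eta=\frac{4\beta}{\lambda N},\qquad B_a(\eta)=\max_{0\le u\le\eta}u\Big(1-\frac u\eta\Big)\varrho_a(u)\le\frac{a\eta}8e^{a\eta}.
\]
\begin{itemize}
\item[(i)] For all neighbors $\mD,\mD'$, all $k\ge1$ and all $a>1$,
\[
\Big|\log\frac{d\pi_{\mD'}}{d\pi_\mD}\Big|\le\eta,\qquad
\K(\pi_\mD,\pi_{\mD'})\le\frac\beta{\lambda N^2},\qquad
\Ren_a(\pi_{\mD'}^{\otimes k}\|\pi_\mD^{\otimes k})\le\frac kNB_a(\eta).
\]
\item[(ii)] The release is $(\eps,\delta)$-private whenever
\begin{equation}\label{tune}
\frac\beta\lambda\le\frac{\eps N}{12\Lambda}\qquad\mbox{and}\qquad k\le\frac{\eps^2\lambda N^2}{9\Lambda\beta}.
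\end{equation}
Under the first condition, the second holds for every $k\le\eps N$.
\item[(iii)] Fix $a$, $\lambda$ and $\eta$, and let $\eta'=\lambda\eta/(4\lambda+2)$. There are a kernel discriminator, two generators, and a sequence of priors and neighbors for which $N\,\Ren_a(\pi_{\mD'}\|\pi_\mD)\to B_a(\eta')$ as $N\to\infty$.
\end{itemize}
\end{theorem}

For $\lambda\ge1/2$ we have $\eta'\ge\eta/8$, so the R\'enyi bound is sharp up to a constant factor in $\eta$. The function $B_a$ is linear near zero and grows exponentially at infinity. The choice $\beta\asymp N$ of \citet{ksl} is thus the scale beyond which the guarantee starts to deteriorate exponentially.

\begin{remark}\label{gibbs}
The gain comes from sharing one discriminator among all generators. If each generator is scored by its own best discriminator, one obtains the ordinary Gibbs posterior $\exp\{-\beta\max_w\mJ_\mD(w;\theta)\}q(d\theta)$, up to normalization. In the model of part (iii), with a uniform prior, one record changes this posterior by a constant in total variation. For fixed $\eps$ and $\delta$, only a bounded number of its draws are then private, however large $N$ is.
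\end{remark}

\subsection{Accuracy and Optimality}

We measure accuracy by $\Delta(P,Q)=\sup_{\|w\|\le1}|\int f_w\,d(P-Q)|$. This is the maximum mean discrepancy for a kernel discriminator, and it is $\max_j|\int\psi_j\,d(P-Q)|$ in the second example.

\begin{theorem}\label{acc}
Suppose Assumption \ref{a1} holds and $\lambda\ge1/2$. For every $\mD$ and every distribution $\rho$ of generators,
\[
\Delta^2(P_\mD,p_{\pi_\mD})\le2\kappa\,\Delta^2(P_\mD,p_\rho)+\frac{16\kappa\lambda}\beta\KL(\rho\|q).
\]
\end{theorem}

\begin{corollary}\label{rate}
Consider a kernel discriminator with $\lambda\ge1/2$, $\beta/\lambda=\eps N/(12\Lambda)$ and $k=\lfloor\eps N\rfloor\ge1$. The release $\theta_1,\ldots,\theta_k$ is $(\eps,\delta)$-private. If the records are independent draws from $p_{data}=p_\rho$, then
\[
\E\,\Delta^2\Big(p_{data},\frac1k\sum_{j=1}^kp_{\theta_j}\Big)\le\frac{8+384\,\Lambda\,\KL(\rho\|q)}{\eps N}.
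\]
\end{corollary}

Could another randomized decision rule do better? A {\it rule} is any map $\mD\mapsto\rho_\mD$ into distributions over any family of generators. Call it $\alpha$-{\it accurate} if $\Delta(P_\mD,p_{\rho_\mD})\le\alpha$ for every $\mD$. Its {\it leakage} is the maximum of $\K(\rho_\mD,\rho_{\mD'})$ over neighbors.

\begin{theorem}\label{opt}
There are universal constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(i)] Let $\mX$ be finite, and take any kernel discriminator. The EBGAN with the generators $\{\delta_x:x\in\mX\}$, the uniform prior, $\lambda\ge1/2$ and $\beta=16\lambda\log|\mX|/\alpha^2$ is $\alpha$-accurate, with
\[
\mbox{leakage}\le\frac{16\log|\mX|}{\alpha^2N^2}.
\]
If $N\ge C\Lambda\log|\mX|/(\eps\alpha^2)$, then $k\le c\,\eps^2\alpha^2N^2/(\Lambda\log|\mX|)$ draws are $(\eps,\delta)$-private.
\item[(ii)] Let $m$ and $d\ge\log m$ be positive integers, let $\alpha^2=1/(12m)$, and let $N\ge md$ be a multiple of $m$. There is a kernel discriminator on a space of size $|\mX|=m2^d$ for which every $\alpha$-accurate rule has
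\[
\mbox{leakage}\ge\frac{c\log|\mX|}{\alpha^2N^2}.
\]
If $k$ independent draws from such a rule are $(\eps,\delta)$-private with $\delta\le\eps^2/4$, then $k\le C\eps^2\alpha^2N^2/\log|\mX|$.
\end{itemize}
\end{theorem}

The leakage of the EBGAN is therefore minimax optimal in $\alpha$, $N$ and $|\mX|$ simultaneously. In the range of part (i), its number of private draws is optimal up to a factor of order $\log(1/\delta)$.

\subsection{The Non-Saturating Loss}\label{nonsat}

\citet{ksl} use the minimax loss and the non-saturating loss $\phi_3(D)=\log D$ interchangeably. For privacy, the two are very different. Write $g(y)=\phi_3(\sigma(y))$. The ratio $g'/\sigma$ equals $1$ for the minimax loss and $e^{-y}$ for the non-saturating loss.

\begin{theorem}\label{fail}
Suppose $g$ is continuously differentiable and $g'/\sigma$ is not constant on any neighborhood of $0$. For every $\lambda>0$, there are a kernel discriminator with features in $\R^2$, two generators with the uniform prior, and $c>0$ such that the following holds for all $N\ge1$ and $\beta\ge1/c$. Every data set has an equilibrium, but however one equilibrium is assigned to each data set, a single draw from it is not $(c\beta,1/8)$-private.
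\end{theorem}

Among increasing real-analytic losses, the only ones not covered are $\phi_3(D)=-c_1\log(1-D)+c_2$ with $c_1>0$. These satisfy Theorem \ref{main} with $c_1\beta$ in place of $\beta$, so the two theorems characterize the analytic losses for which the equilibrium is private in every model. The failure persists when $\beta/N\to0$.

\section{Training Algorithm and Its Privacy}

The guarantee does not require the equilibrium to be computed exactly. Consider a kernel discriminator and the stochastic approximation scheme of \citet{ksl}, with exact posterior draws in the sampling step. Start from $w_0=0$ and repeat the following for $t=0,1,\ldots$:
\begin{itemize}
\item[(i)] Draw one or more generators from $\pi_{w_t}$, and fake samples $\tilde x_1,\ldots,\tilde x_{n'}$ from them. Draw a uniformly random mini-batch $x_1^*,\ldots,x_n^*$ from $\mD$.
\item[(ii)] Set $w_{t+1}=w_t+(V_t-\lambda w_t)/(\lambda(t+1))$, where
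\[
V_t=\frac1n\sum_{i=1}^n(1-D_{w_t}(x_i^*))\varphi(x_i^*)-\frac1{n'}\sum_{i=1}^{n'}D_{w_t}(\tilde x_i)\varphi(\tilde x_i).
\]
\end{itemize}

\begin{theorem}\label{alg}
Suppose (\ref{tune}) holds, and fix any $t\ge4N^3+12\Lambda N^2$. The release of $k$ fresh independent draws from $\pi_{w_t}$ is $(3\eps,20\delta)$-private.
\end{theorem}

The bound holds for all batch sizes and does not grow with the number of passes over the data. The generators drawn at earlier iterations must be withheld.

\section{Application to Convex-Concave Games}

The same principle applies when both players randomize. Let $z=(\mu,\nu)$ consist of probability vectors of lengths $d_1,d_2\ge2$, and put $\ell=\log(d_1d_2)$. For each record $x$, let $F(\mu,\nu;x)$ be differentiable, convex in $\mu$ and concave in $\nu$. Put $\Phi(z;x)=(\nabla_\mu F,-\nabla_\nu F)$. We assume that $F$ is Lipschitz and smooth, and scale it so that
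\begin{equation}\label{smooth}
\|\Phi(z;x)\|_\infty\le1,\qquad\|\Phi(z;x)-\Phi(z';x)\|_\infty\le\|z-z'\|_1 .
\end{equation}
Let $F_\mD$ and $\bar F$ be the averages of $F$ over $P_\mD$ and $p_{data}$. The goal is to make the population duality gap
\[
\mathrm{Gap}(\mu,\nu)=\max_{\nu'}\bar F(\mu,\nu')-\min_{\mu'}\bar F(\mu',\nu)
\]
small. Compute the saddle point $(\mu_\mD,\nu_\mD)$ of
\begin{equation}\label{reg}
F_\mD(\mu,\nu)+\beta^{-1}\KL(\mu\|\mathrm{unif})-\beta^{-1}\KL(\nu\|\mathrm{unif}).
\end{equation}
Draw $k$ independent pure strategies from each of $\mu_\mD$ and $\nu_\mD$, and release their empirical distributions $(\hat\mu,\hat\nu)$.

\begin{theorem}\label{game}
Suppose (\ref{smooth}) holds, $\delta\le1/N$ and $\eps N\ge72\Lambda$. Take $\beta^2=\eps N/(72\Lambda)$ and $k=\lfloor\eps N\rfloor$. Then $(\hat\mu,\hat\nu)$ is $(\eps,\delta)$-private. For independent records from $p_{data}$ and a universal constant $C$,
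\[
\E\,\mathrm{Gap}(\hat\mu,\hat\nu)\le C\bigg(\sqrt{\frac\ell N}+\ell\sqrt{\frac{\Lambda}{\eps N}}\bigg).
\]
\end{theorem}

Under (\ref{smooth}), \citet[Theorem 4.2]{ggp} have $(\ell^{3/2}\sqrt\Lambda/(\eps N))^{1/3}$ in place of the second term. Theorem \ref{game} improves on this once $\eps N\gg\ell^3\Lambda^2$. Among rates that are polylogarithmic in the dimension, the exponent $1/2$ cannot be improved; see their Remark 4.1.

\section{Conclusion}

The randomization that the EBGAN uses against mode collapse also protects the training records. At a zero-sum equilibrium, the generators offset most of the influence of any one record. This allows linearly many private draws, attains the optimal leakage, and gives a faster private method for convex-concave games.

The results have three limitations. They do not cover discriminators with trained hidden layers or the Lipschitz penalty, since the proof needs strong concavity. They do not cover the Kullback-Leibler prior of \citet{ksl}, which depends on the data. Finally, Theorem \ref{alg} assumes exact posterior draws. A version for stochastic gradient MCMC would require control of the sampling error, which we have not attempted.

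\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Theoretical Proofs}

Let $s(y)=\log(1+e^y)$, which is convex and $1$-Lipschitz, with $s'=\sigma$. Put
\[
A_\mD(w)=-\int s(-f_w)\,dP_\mD,\qquad S_\theta(w)=\int s(f_w)\,dp_\theta .
\]
Then $\mJ_\mD=A_\mD-S_\theta-\lambda l$, and $\pi_w\propto e^{\beta S_\theta(w)}q$ for the minimax loss. The function $h=\log(d\pi_v/d\pi_w)$ equals $\beta\{S_\theta(v)-S_\theta(w)\}$ up to a constant, so its values lie in an interval of length $2\beta\|v-w\|$. This interval contains $0$, because $\int e^hd\pi_w=1$. Moreover, $\K(\pi_v,\pi_w)=\int_0^1\mathrm{Var}_t(h)\,dt$, where the variance is taken under the law proportional to $e^{th}\pi_w$. Hence
\begin{equation}\label{naive}
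|h|\le2\beta\|v-w\|,\qquad\K(\pi_v,\pi_w)\le\beta^2\|v-w\|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{exist}}

Define $\Psi(w)=A_\mD(w)-\beta^{-1}\log\int e^{\beta S_\theta(w)}q(d\theta)-\lambda l(w)$. A direct calculation gives
\begin{equation}\label{gv}
L_\mD(w,\pi)=\Psi(w)+\beta^{-1}\KL(\pi\|\pi_w).
\end{equation}
Thus $\pi_w$ is the unique minimizer of $L_\mD(w,\cdot)$, and the equilibria are exactly the saddle points. The function $\Psi=\min_\pi L_\mD(\cdot,\pi)$ is continuous, nonpositive and $\lambda$-strongly concave. Its maximizing sequences are therefore Cauchy, and it has a unique maximizer $w$. Any saddle point must equal $(w,\pi_w)$.

To see that this pair is a saddle point, fix $v$ and let $v_t=w+t(v-w)$ for $t\in(0,1)$. By (\ref{gv}), (\ref{naive}) and concavity,
\[
\begin{split}
L_\mD(w,\pi_w)=\Psi(w)\ge\Psi(v_t)&\ge L_\mD(v_t,\pi_w)-\beta t^2\|v-w\|^2\\
&\ge(1-t)L_\mD(w,\pi_w)+tL_\mD(v,\pi_w)-\beta t^2\|v-w\|^2 .
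\end{split}
\]
Rearranging, dividing by $t$ and letting $t\to0$ gives $L_\mD(w,\pi_w)\ge L_\mD(v,\pi_w)$. \qed

\subsection{Proof of Lemma \ref{compose}}

Let $U(t)=(t^a-at+a-1)/(a-1)$ and $W(t)=(t-1)\log t$, so that $\varrho_a(y)=U(e^y)/W(e^y)$. Both functions and their first derivatives vanish at $t=1$, and $U''(t)/W''(t)=at^a/(1+t)$ is increasing. Applying the monotone form of l'H\^opital's rule twice on each side of $1$ shows that $\varrho_a$ is increasing on $\R$. Cauchy's mean value theorem gives $\varrho_a(u)\le ae^{au}/(1+e^u)\le ae^{au}/2$ for $u\ge0$.

With $h=\log(d\pi'/d\pi)$ we have $\K(\pi,\pi')=\int W(e^h)d\pi$ and $W\ge0$. Therefore
\[
\Ren_a(\pi'\|\pi)=\frac1{a-1}\log\Big\{1+(a-1)\int U(e^h)d\pi\Big\}\le\int U(e^h)d\pi\le\varrho_a(u)\K(\pi,\pi').
\]
R\'enyi divergences add over products, which proves the first claim.

For the last claim, take $a=1+2\Lambda/\eps\le3\Lambda/\eps$. Then $au\le1$, so the divergence of the products, in either order, is at most $\frac{3e\Lambda}{2\eps}\cdot\frac{\eps^2}{9\Lambda}\le\eps/2$. A bound $r$ on $\Ren_a$ in both orders implies the relation $\approx_{r+\Lambda/(a-1),\,\delta}$ \citep[Proposition 3]{mironov}, and $\Lambda/(a-1)=\eps/2$. \qed

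\subsection{Proof of Theorem \ref{main} and Remark \ref{gibbs}}

We start as in the stability analysis of regularized minimizers and saddle points \citep{be,zhwz}. The point is to retain the entropic term as a divergence, and to play it against the size of the likelihood ratio.

{\it Parts (i) and (ii).} Let $(w,\pi)$ and $(w',\pi')$ be the equilibria of $\mD$ and $\mD'$, and let $r=\|w-w'\|$. Each discriminator maximizes a $\lambda$-strongly concave function, so
\[
L_\mD(w,\pi)-L_\mD(w',\pi)\ge\tfrac\lambda2r^2,\qquad L_{\mD'}(w',\pi')-L_{\mD'}(w,\pi')\ge\tfrac\lambda2r^2 .
\]
When these are added, the penalties cancel and we obtain
\[
\lambda r^2+\int\{S_\theta(w')-S_\theta(w)\}\,d(\pi'-\pi)\le(A_\mD-A_{\mD'})(w)-(A_\mD-A_{\mD'})(w').
\]
Only two records contribute to the right side, each by at most $r/N$. With $h=\log(d\pi'/d\pi)$, the integral on the left is $\beta^{-1}\int h\,d(\pi'-\pi)=\K(\pi,\pi')/\beta$. Hence
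\begin{equation}\label{key}
\lambda r^2+\frac{\K(\pi,\pi')}\beta\le\frac{2r}N .
\end{equation}
Put $u=2\beta r$. By (\ref{naive}) and (\ref{key}),
\[
|h|\le u,\qquad0\le\K(\pi,\pi')\le\frac uN\Big(1-\frac u\eta\Big).
\]
It follows that $u\le\eta$ and $\K(\pi,\pi')\le\eta/(4N)=\beta/(\lambda N^2)$. Lemma \ref{compose} gives the R\'enyi bound. The conditions (\ref{tune}) state that $\eta\le\eps/(3\Lambda)$ and $k\beta/(\lambda N^2)\le\eps^2/(9\Lambda)$, so the same lemma gives (ii).

{\it Part (iii).} Take $\mX=\{-1,1\}$, $f_w(x)=wx$, and the generators $p_\pm=\delta_{\pm1}$. Let $m$ be the fraction of records equal to $1$, and let $t=\pi(+)$. Since $s(w)-s(-w)=w$, the equilibrium equations are
\begin{equation}\label{two}
\lambda w+\tanh(w/2)=m-t,\qquad\mathrm{logit}\,t=\mathrm{logit}\,q(+)+\beta w .
\end{equation}
Note that $\eta'=\beta/\{(\lambda+\frac12)N\}$. Let $u\in(0,\eta')$ attain the maximum that defines $B_a(\eta')$, and set $b=(1-u/\eta')/(e^u-1)$. For $N>b$, choose $q(+)$ so that (\ref{two}) with $m=0$ is solved by $t=b/N$.

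Let $(w',t')$ be the solution for $m=1/N$, and put $u_N=\beta(w'-w)$. This sequence is bounded by (\ref{key}). The second equation of (\ref{two}) gives $Nt'=be^{u_N}+o(1)$. The first then gives $w,w'=O(1/N)$ and
\[
u_N=\eta'\{1-b(e^{u_N}-1)\}+o(1).
\]
The limiting equation has the unique solution $u$, so $u_N\to u$. In the notation of the previous proof, the generator $+$ contributes $bU(e^u)/N+o(1/N)$ to $\int U(e^h)d\pi$, and the other generator contributes $O(N^{-2})$. Thus $N\Ren_a(\pi'\|\pi)\to bU(e^u)=B_a(\eta')$.

{\it Remark \ref{gibbs}.} In the same model, the derivative of $\max_w\mJ_\mD(w;\pm)$ in $m$ is the maximizing $w$. At $m=1/2$ it equals $\mp w_0$, where $\lambda w_0+\tanh(w_0/2)=1/2$. For a uniform prior, the log-odds of the Gibbs posterior are $0$ at $m=1/2$, and near this value each record changes them by $2w_0\beta/N+o(1)$. This tends to a positive constant. \qed

\subsection{Proof of Theorem \ref{acc} and Corollary \ref{rate}}

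We have $y/2\le s(y)-\log2\le y/2+y^2/8$. For any $\rho$, Assumption \ref{a1} then gives
\[
-\Big(\frac14+\frac{\lambda\kappa}2\Big)\|w\|^2\le\int\mJ_\mD(w;\theta)\rho(d\theta)+\log4-\frac12\int f_w\,d(P_\mD-p_\rho)\le-\frac\lambda2\|w\|^2 .
\]
Maximizing over $w$ yields
\[
\frac{\Delta^2(P_\mD,p_\rho)}{4+8\lambda\kappa}\le\sup_w\int\mJ_\mD(w;\theta)\rho(d\theta)+\log4\le\frac{\Delta^2(P_\mD,p_\rho)}{8\lambda}.
\]
By Lemma \ref{exist}, $\pi_\mD$ minimizes $\sup_wL_\mD(w,\cdot)$. Apply the lower bound to $\pi_\mD$ and the upper bound to $\rho$, and drop $\KL(\pi_\mD\|q)\ge0$. The theorem follows, since $4+8\lambda\kappa\le16\lambda\kappa$.

In the corollary, privacy is Theorem \ref{main}(ii). For a kernel discriminator, $\Delta(P,Q)=\|\int\varphi\,d(P-Q)\|$, so $\E\Delta^2(P_\mD,p_{data})\le1/N$. Given $\mD$, averaging $k$ independent generators adds at most $1/k$ to the mean squared error of $p_{\pi_\mD}$. By the triangle inequality and the theorem, the total is at most
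\[
\frac2N+2\Big(\frac2N+\frac{192\Lambda\KL(\rho\|q)}{\eps N}\Big)+\frac1k .
\]
Finally, use $k\ge\eps N/2$ and $\eps\le1$. \qed

\subsection{Proof of Theorem \ref{opt}}

Part (i) follows from Theorem \ref{main} and from Theorem \ref{acc} with $\rho=P_\mD$, for which $\KL(\rho\|q)\le\log|\mX|$.

For part (ii), we adapt the fingerprinting method \citep{buv,dssuv} to the Hellinger distance of one draw. Take $\mX=\{1,\ldots,m\}\times\{-1,1\}^d$ and $\varphi(j,y)=e_j\otimes y/\sqrt d$. Put $Q_\mD=p_{\rho_\mD}$ and $\Hel^2(Q,Q')=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$. Let $\gamma$ be the maximum of $\Hel(Q_\mD,Q_{\mD'})$ over neighbors.

{\it Step 1: an accurate rule is correlated with the records.} Draw $\mu_1,\ldots,\mu_m$ independently and uniformly from $[-1,1]^d$. For each $j$, the data set contains $n=N/m$ records $(j,X_{ji})$. Given the $\mu_j$, all coordinates of all $X_{ji}$ are independent signs, and $X_{ji}$ has mean $\mu_j$. Let $\bar X_j=n^{-1}\sum_iX_{ji}$ and $v_j=m\sum_yy\,Q_\mD(j,y)$. Accuracy means that
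\begin{equation}\label{accv}
\sum_j\|v_j-\bar X_j\|^2=m^2d\,\Delta^2(P_\mD,Q_\mD)\le md/12 .
\end{equation}
Fix one coordinate of one block, and denote the corresponding scalars by $\mu,v,X_i,\bar X$. The score of $X_i$ is $(X_i-\mu)/(1-\mu^2)$. Integration by parts in $\mu$ therefore gives
\[
\E\Big[v\sum_i(X_i-\mu)\Big]=\E\Big[(1-\mu^2)\frac d{d\mu}\E(v\mid\mu)\Big]=2\E[\mu v]=\frac23+2\E[\mu(v-\bar X)].
\]
Sum over the $md$ coordinates. By (\ref{accv}) and the Cauchy-Schwarz inequality, the sum is at least $\frac23md-2\sqrt{md/3}\sqrt{md/12}=md/3$. With $T_{ji}(j',y)=1\{j'=j\}\langle y,X_{ji}-\mu_j\rangle$, this reads
\begin{equation}\label{corr}
\sum_{j,i}\E\int T_{ji}\,dQ_\mD\ge d/3 .
\end{equation}

{\it Step 2: a stable rule is not.} Let $Q_{ji}$ be the value of $Q_\mD$ after $X_{ji}$ is replaced by a conditionally independent copy. Given the $\mu_j$, it is independent of $X_{ji}$ and has the same law as $Q_\mD$. Hence
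\[
\E\int T_{ji}\,dQ_{ji}=0,\qquad\sum_{j,i}\E\int T_{ji}^2\,dQ_{ji}\le d\sum_{j,i}\E\,Q_\mD(\{j\}\times\{-1,1\}^d)=dn .
\]
The identity $Q-Q'=2\sqrt{Q'}(\sqrt Q-\sqrt{Q'})+(\sqrt Q-\sqrt{Q'})^2$ and the bound $|T_{ji}|\le2d$ give
\[
\int T_{ji}\,d(Q_\mD-Q_{ji})\le2\gamma\Big(\int T_{ji}^2\,dQ_{ji}\Big)^{1/2}+2d\gamma^2 .
\]
Take expectations, sum over the $N$ records and use the Cauchy-Schwarz inequality. With (\ref{corr}), this yields $d/3\le2\gamma N\sqrt{d/m}+2dN\gamma^2$. So either $\gamma^2\ge md/(144N^2)$ or $\gamma^2\ge1/(12N)$. As $N\ge md$ and $\log|\mX|\le2d$, in both cases
\begin{equation}\label{hel}
\gamma^2\ge\frac{md}{144N^2}\ge\frac{\log|\mX|}{3456\,\alpha^2N^2}.
\end{equation}
By data processing, $\K(\rho_\mD,\rho_{\mD'})\ge\K(Q_\mD,Q_{\mD'})\ge\Hel^2(Q_\mD,Q_{\mD'})$. This proves the bound on the leakage.

{\it Step 3: the number of draws.} If $k$ draws are private, then so is one fake sample from each of them. Thus $Q_\mD^{\otimes k}\approx_{\eps,\delta}Q_{\mD'}^{\otimes k}$ for the pair that attains $\gamma$. For numbers $b\ge b'\ge0$,
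\[
(\sqrt b-\sqrt{b'})^2\le(e^{\eps/2}-1)^2b'+(b-e^\eps b')_+,
\]
because the left side is increasing and $1$-Lipschitz in $b$. Summing over $\mX^k$ gives $\Hel^2(Q_\mD^{\otimes k},Q_{\mD'}^{\otimes k})\le(e^{\eps/2}-1)^2+2\delta\le\eps^2$. The quantity $1-\Hel^2/2$ is multiplicative over products, so $1-\eps^2/2\le e^{-k\gamma^2/2}$. Hence $k\gamma^2\le2\eps^2$, and (\ref{hel}) completes the proof. \qed

\subsection{Proof of Theorem \ref{fail}}

We construct a model in which giving more weight to a generator increases its advantage. Let $f_w(x)=\langle w,x\rangle$ on the unit disc of $\R^2$. The records take the values $(1/2,\pm\xi)$, and $m\in[-1,1]$ is the average of their signs. The generator $\theta\in\{-1,1\}$ is uniform on the two points $(a_1,\theta\xi b_1)$ and $(a_2,\theta\xi b_2)$, where $a_2=0$. The constants $a_1,b_1,b_2,\xi$ are chosen below.

Let $t$ be the mean of $\theta$ under $\pi$. For any data set, the best discriminator is continuous in $t$, so an equilibrium exists by the intermediate value theorem. For the data sets above, the implicit function theorem shows that the best discriminator $(w_1,w_2)$ is a smooth function of $(\xi,m,t)$. At $\xi=0$ it equals $(w^*,0)$, where
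\[
\lambda w^*=\tfrac12\sigma(-w^*/2)-\tfrac12a_1\sigma(a_1w^*).
\]
The solution $w^*$ is continuous in $a_1$ and positive at $a_1=0$. So $y=a_1w^*$ covers a neighborhood of $0$ as $a_1$ ranges over $[-1/2,1/2]$. Choose $a_1$ with $g'(y)/\sigma(y)\ne g'(0)/\sigma(0)$. The vectors $(g'(y),g'(0))$ and $(\sigma(y),\sigma(0))$ are then linearly independent. Hence we can choose $b_1,b_2\in[-1,1]$ such that
\[
C_1:=g'(y)b_1+g'(0)b_2>0,\qquad0<C_2:=-\tfrac12\{\sigma(y)b_1+\sigma(0)b_2\}<C_3:=\sigma(-w^*/2).
\]

Since $w_2$ vanishes at $\xi=0$, the function $W=w_2/\xi$ extends smoothly to $\xi=0$. There, the first-order condition for $w_2$ gives $\lambda W=C_3m+C_2t$. By the mean value theorem, the log-odds of the posterior (\ref{post}) are
\[
\frac\beta2\sum_{j=1}^2\big\{g(a_jw_1+\xi^2b_jW)-g(a_jw_1-\xi^2b_jW)\big\}=\beta\xi^2\{C_1+o(1)\}W,
\]
uniformly in $(m,t)$ as $\xi\to0$. Fix a sufficiently small $\xi\in(0,1/2]$. There is then $c_0>0$, independent of $N$ and $\beta$, such that on $[-1,1]^2$,
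\[
\partial_mW\ge0,\qquad\partial_tW\ge c_0,\qquad W(-1,t)\le-c_0,\qquad W(1,t)\ge c_0,
\]
and every equilibrium satisfies
\begin{equation}\label{odds}
\log\frac{1+t}{1-t}=\beta\,\omega\,W(m,t)\quad\mbox{for some }\omega\ge c_0 .
\end{equation}

Let $c=c_0^2/8$ and $\beta\ge1/c$. Flip the records one at a time, so that $m_j=-1+2j/N$ for $j=0,\ldots,N$. Let $\pi_j$ be the assigned equilibria, with means $t_j$. By (\ref{odds}), $t_0\le-1/2$ and $t_N\ge1/2$. Let $i$ be the last index with $t_i\le-1/2$, and let $j$ be the first later index with $t_j\ge1/2$. Then $\pi_{i+1}(1)>1/4$ and $\pi_{j-1}(-1)>1/4$.

If one draw were $(c\beta,1/8)$-private, both $\pi_i(1)$ and $\pi_j(-1)$ would be at least $e^{-c\beta}/8$. The log-odds at $i$ and $j$ would then be at most $c\beta+\log8$ in absolute value. Since $m_j>m_i$ and $t_j-t_i\ge1$, (\ref{odds}) would give
\[
c_0\le W(m_j,t_j)-W(m_i,t_i)\le\frac{2(c\beta+\log8)}{c_0\beta}\le\frac{(1+\log8)c_0}4<c_0,
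\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{alg}}

We first prove a tail bound of a standard type for strongly concave stochastic gradient ascent; compare \citet{rss}. Given the past, $V_t-\lambda w_t$ has mean $\nabla\Psi(w_t)$, and $\|V_t\|\le2$. For $t\ge1$, $\lambda w_t$ is the average of $V_0,\ldots,V_{t-1}$, so $\|\lambda w_t\|\le2$. Likewise $\|\lambda w_\mD\|\le2$, because $\nabla\Psi(w_\mD)=0$.

Put $r_t=\|w_t-w_\mD\|$ and $Z_t=\lambda^2tr_t^2/16$, so that $Z_1\le1$. Expanding $r_{t+1}^2$ and using $\langle\nabla\Psi(w_t),w_t-w_\mD\rangle\le-\lambda r_t^2$ gives
\[
Z_{t+1}\le\Big(1-\frac1t\Big)Z_t+\frac\lambda8M_t+\frac1{t+1}.
\]
Here $M_t$ is $\langle V_t,w_t-w_\mD\rangle$ minus its conditional mean, and it lies in an interval of length $4r_t$. By Hoeffding's lemma, the conditional mean of $e^{\lambda M_t/8}$ is at most $e^{Z_t/(2t)}$. Jensen's inequality then gives $\E e^{Z_{t+1}}\le e^{1/t}(\E e^{Z_t})^{1-1/(2t)}$, and so $\E e^{Z_t}\le e^2$ by induction. Hence, with probability at least $1-\delta$, we have $Z_t\le3\Lambda$, that is, $r_t^2\le48\Lambda/(\lambda^2t)$.

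On this event, (\ref{tune}) gives
\[
(2\beta r_t)^2\le\frac{\eps^2}{9\Lambda^2}\cdot\frac{12\Lambda N^2}t,\qquad k\beta^2r_t^2\le\frac{\eps^2}{9\Lambda}\cdot\frac{4N^3}t .
\]
So $\pi_{w_t}^{\otimes k}\approx_{\eps,\delta}\pi_\mD^{\otimes k}$ by (\ref{naive}) and Lemma \ref{compose}. Let $\mathcal M_\mD$ be the law of the release. Averaging over $w_t$ and using Theorem \ref{main}(ii), we obtain
\[
\mathcal M_\mD\approx_{\eps,2\delta}\pi_\mD^{\otimes k}\approx_{\eps,\delta}\pi_{\mD'}^{\otimes k}\approx_{\eps,2\delta}\mathcal M_{\mD'} .
\]
Chaining these relations proves the theorem, since $2+e+2e^2<20$. \qed

\subsection{Proof of Theorem \ref{game}}

Let $\Phi_\mD$ and $\bar\Phi$ be the averages of $\Phi$ over $P_\mD$ and $p_{data}$. The function (\ref{reg}) is continuous and strictly convex-concave on a compact convex set, so it has a unique saddle point $z=z_\mD$. The entropy terms force all coordinates of $z$ to be positive. Thus $\log z=-\beta\Phi_\mD(z)$, up to one additive constant in each of the two blocks.

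{\it Privacy.} Let $z'=z_{\mD'}$ for a neighbor $\mD'$, and let $r=\|z-z'\|_1$. Put $\pi=\mu_\mD\otimes\nu_\mD$, and define $\pi'$ likewise. Pinsker's inequality in each block and the monotonicity of $\Phi_\mD$ give
\[
\frac{r^2}2\le\K(\pi,\pi')=\beta\langle\Phi_\mD(z)-\Phi_{\mD'}(z'),z'-z\rangle\le\beta\langle\Phi_\mD(z')-\Phi_{\mD'}(z'),z'-z\rangle\le\frac{2\beta r}N .
\]
Hence $r\le4\beta/N$ and $k\K(\pi,\pi')\le8k\beta^2/N^2\le\eps^2/(9\Lambda)$. Since $\beta\ge1$, (\ref{smooth}) gives $\|\Phi_\mD(z)-\Phi_{\mD'}(z')\|_\infty\le r+2/N\le6\beta/N$. Each block therefore contributes at most $12\beta^2/N$ to $|\log(d\pi'/d\pi)|$, for a total of $\eps/(3\Lambda)$. Lemma \ref{compose} proves privacy.

{\it The gap of $z$.} For any pair of strategies $v$, we have $\langle\Phi_\mD(z),z-v\rangle=\beta^{-1}\langle\log z,v-z\rangle\le\ell/\beta$. By convexity and concavity,
\begin{equation}\label{gap}
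\mathrm{Gap}(z)\le\max_v\langle\bar\Phi(z),z-v\rangle\le\frac\ell\beta+4\|\bar\Phi(z)-\Phi_\mD(z)\|_\infty .
\end{equation}
We use the following result of \citet[Corollary 8]{bkz}. Suppose a loss $\psi(z_\mD;x)\in[0,2]$ changes by at most $\gamma$, for every $x$, when one of $N$ i.i.d.\ records is replaced. Then for each $y\ge1$, with probability at least $1-e^{-y}$, its empirical and population means differ by at most $C(\gamma y\log N+\sqrt{y/N})$.

Each coordinate of $1+\Phi(z_\mD;x)$ is such a loss, with $\gamma=4\beta/N$. Take a union bound over the $d_1+d_2\le e^\ell$ coordinates and integrate the tail. This gives
\[
\E\|\bar\Phi(z)-\Phi_\mD(z)\|_\infty\le C'\Big(\frac{\beta\ell\log N}N+\sqrt{\frac\ell N}\Big)\le C'\Big(\frac\ell\beta+\sqrt{\frac\ell N}\Big),
\]
where the last step uses $\beta^2\log N\le N$, a consequence of $\delta\le1/N$.

{\it The effect of sampling.} We use the smoothing argument of \citet[Lemma 4.2]{ggp}. Let
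\[
G(\mu)=\max_\nu\{\bar F(\mu,\nu)-\beta^{-1}\KL(\nu\|\mathrm{unif})\},
\]
with maximizer $\nu(\mu)$. Then $0\le\max_\nu\bar F(\mu,\nu)-G(\mu)\le\beta^{-1}\log d_2$. The maximand is $\beta^{-1}$-strongly concave for the $\ell_1$ norm, so (\ref{smooth}) gives $\|\nu(\mu)-\nu(\mu')\|_1\le\beta\|\mu-\mu'\|_1$. By Danskin's theorem, $\nabla G(\mu)=\nabla_\mu\bar F(\mu,\nu(\mu))$, and this map is $(1+\beta)$-Lipschitz from $\ell_1$ to $\ell_\infty$.

Write $\mu_\mD$ as the average of $k$ copies of itself, and replace the copies one at a time by the sampled vertices. Given $\mD$, this is a martingale in the simplex that ends at $\hat\mu$, with increments of $\ell_1$ norm at most $2/k$. Expand $G$ at each step; the linear terms have mean zero. Since $k\ge\eps N/2\ge36\beta^2$,
\[
\E\{G(\hat\mu)\mid\mD\}\le G(\mu_\mD)+\frac{2(1+\beta)}k\le G(\mu_\mD)+\frac1\beta .
\]
The same argument applies to the other player. Hence $\E\,\mathrm{Gap}(\hat\mu,\hat\nu)\le\E\,\mathrm{Gap}(z)+(\ell+2)/\beta$. Combining this with (\ref{gap}) and the value of $\beta$ completes the proof. \qed

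\end{document}
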